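# Gaussian ReLU Networks Forget Input Correlations at Depth $N^{1/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The upper layers of a deep network can only use those relations between inputs that survive the lower layers. At infinite width, a He-initialized ReLU network loses none of them. At width $N$, corrections are usually expected to matter only at depths $L$ of order $N$. We prove that the joint distribution of the signal directions forgets the input correlations much earlier, at depth of order $N^{1/3}$. We determine this transition exactly in total variation and bound the remaining information for growing numbers of inputs. As a consequence, the best learner that sees the signals of layer $L$, but not the weights, needs $\Theta(1+L^3/N)$ examples to separate two clusters, for all $L\le N^{1/2-\varepsilon}$. With initial parameter sharing, one example per class suffices at the same depths.

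## 1 Introduction

A good initialization has to preserve both the size of a signal and the correlations between signals. For rectified linear units (ReLUs), He et al. [13] achieve the first. Mean field theory, which assumes infinite width, suggests that their choice also does well on the second. The network is critical, so its correlation depth scale is infinite [18], and angles between signals shrink only like $1/L$ [12]. Moreover, the map that updates the correlations is invertible. The input correlations can therefore be recovered exactly at any depth.

At finite widths $N_l$, the fluctuations of the signal norm are governed by $\sum_l 1/N_l$ [11]. This has made $L/N$ the standard measure of the deviation from mean field theory [15, 17]. Quantitative approximations of the output distribution are developed in [9, 16].

Burkholz and Dubatovka [6] described the joint signal distribution exactly, through a transition operator on the scalar products between signals. They concluded that deep Gaussian ReLU ensembles fail to tell different input correlations apart, and recommended the parameter sharing of [4, 20] as a remedy. Their evidence is the drift of the average cosine similarity towards $1$. Yet the same drift occurs at infinite width, where it destroys no information. This leaves open whether the correlations are lost, and at which depth.

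The closest results on this question concern the fluctuations of one angle. Buchanan, Gilboa and Wright [5] bound them by martingale methods, and Jakub and Nica [14] compute their layer-wise variance. Such estimates show when a particular statistic recovers a correlation, but they cannot show that every statistic fails. Mixing in total variation has been explored for small networks [2], and deep random features have been analyzed at fixed depth [19]. Inverting a network whose weights are known [8, 22, 23] is a different problem.

In this article, we show that the relevant quantity is $\sum_l l^2/N_l$. Correlations are recoverable when it is small and erased when it is large, and we compute the transition between the two regimes. For equal widths, the transition occurs at $L\asymp N^{1/3}$, where $L/N$ is still negligible. We then derive matching upper and lower bounds on the number of examples needed to compensate for the loss. To our knowledge, neither the transition nor these bounds were known.

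## 2 Propagation of correlations through Gaussian ensembles

### 2.1 Background and notation

We consider fully-connected networks without biases,
$$x^{(l)}=\phi\big(W^{(l)}x^{(l-1)}\big),\qquad \phi(h)=\max\{h,0\},\qquad l=1,\dots,L,$$
with independent weights $w^{(l)}_{ij}\sim\mathcal N(0,2/N_l)$. Other weight variances only rescale the signals and change none of our results. The widths satisfy $N\le N_l\le KN$ for $l\geq1$ and a fixed $K$. The input dimension is arbitrary.

For $D\ge2$ inputs, let $\Sigma^{(l)}$ be the $D\times D$ matrix of cosine similarities between their signals at layer $l$, and let $\nu_i^{(l)}=\log|x_i^{(l)}|$. Cosines that involve a zero signal are set to $0$.

By [6, Prop. 2], both $\Sigma^{(l)}$ and $(\Sigma^{(l)},\nu^{(l)})$ are Markov chains. To pass from $(\Sigma,\nu)$ to the next state $(\Sigma^+,\nu^+)$, draw $H\in\mathbb R^{N_l\times D}$ with independent $\mathcal N(0,\Sigma)$ rows and set
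$$G=\frac2{N_l}\phi(H)^T\phi(H),\qquad \Sigma^+_{ij}=\frac{G_{ij}}{\sqrt{G_{ii}G_{jj}}},\qquad \nu_i^+=\nu_i+\tfrac12\log G_{ii}.\tag{1}$$
Mean field theory replaces $G_{ij}$ by its expectation $\kappa(\Sigma_{ij})$, where [7]
$$\kappa(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}.$$

Let $d_L(\Sigma,\tilde\Sigma)$ be the total variation distance between the laws of $\Sigma^{(L)}$ for the input cosines $\Sigma$ and $\tilde\Sigma$. If these two are equally likely, the best test errs with probability $(1-d_L)/2$.

We write $d_L^\sigma$ for the same distance between the laws of $(\Sigma^{(L)},\nu^{(L)})$ when the log norms of the inputs are independent $\mathcal N(0,\sigma^2)$ variables. Thus $\sigma=0$ means unit inputs.

Both distances are non-increasing in $L$. By (1), $d_L$ also bounds every test based on the normalized signals of later layers, and $d_L^\sigma$ bounds every test based on their raw signals.

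Our first goal is to bound these distances for many inputs. Our second is to find the exact limit of $d_L$ for a fixed number of inputs. Our third is to determine the cost for learning. All proofs are in the supplementary material.

### 2.2 General numbers of inputs

**Theorem 1.** *Fix $\lambda,\varepsilon>0$. There is a constant $C=C(K,\lambda,\varepsilon)$ with the following property. If $\Sigma,\tilde\Sigma\succeq\lambda I$ and $D(D+L)\le N^{1-\varepsilon}$, then*
$$d_L(\Sigma,\tilde\Sigma)\le C\,\|\Sigma-\tilde\Sigma\|_F\sqrt{\frac N{L^3}},\tag{2}$$
*and for every $\sigma\ge0$,*
$$d^\sigma_L(\Sigma,\tilde\Sigma)\le C\,\|\Sigma-\tilde\Sigma\|_F\left(\sqrt{\frac N{L^3}}+\min\Big\{1,\frac1{\sigma\sqrt N}\Big\}\right).\tag{3}$$

For deeper networks, the bounds at the largest admissible depth remain valid.

Within the stated range, all well-conditioned data sets produce nearly the same law of cosines once $L^3\gg ND^2$. Replacing a single input becomes undetectable as soon as $L^3\gg ND$. Section 4 shows that both scales are sharp.

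By (3), the norms do not help if the input norms fluctuate by a fixed amount $\sigma>0$. Even for exact unit inputs, (3) rules out consistent estimation of a cosine from the raw signals when $L\gtrsim N^{1/3}$.

The proof describes each pair of normalized signals by their *inverse distance*. In these coordinates, the layers transport perturbations almost without stretching them, while layer $l$ adds noise of variance about $l^2/N$. We combine these two facts in a discrete version of the argument for reverse Poincaré inequalities [3, Sec. 4.7].

### 2.3 Fixed numbers of inputs

Let $\kappa^l$ be the $l$-th iterate of $\kappa$. For $|\rho|<1$, define
$$\Lambda(\rho)=\lim_{l\to\infty}3\pi\Big[\big(2-2\kappa^l(\rho)\big)^{-1/2}-\big(2-2\kappa^l(0)\big)^{-1/2}\Big].$$
This function is strictly increasing, with $\Lambda(0)=0$ and $\Lambda(\kappa(\rho))=\Lambda(\rho)+1$. It is the classical Abel function of $\kappa$. It counts the mean field layers needed to turn orthogonal inputs into inputs with cosine $\rho$.

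Let $\Gamma$ be the matrix indexed by pairs $i<j$ whose entries are $2$ for equal pairs, $5/4$ for pairs that share one index, and $1$ for disjoint pairs. It is positive definite, since
$$a^T\Gamma a=\frac12\sum_{i<j}a_{ij}^2+\frac14\sum_i\Big(\sum_{j\ne i}a_{ij}\Big)^2+\Big(\sum_{i<j}a_{ij}\Big)^2,\qquad a_{ji}:=a_{ij}.\tag{4}$$

**Theorem 2.** *Fix $D$ and positive definite cosine matrices $\Sigma\ne\tilde\Sigma$. Put $\Delta_{ij}=\Lambda(\Sigma_{ij})-\Lambda(\tilde\Sigma_{ij})$. If $N\to\infty$ and*
$$\sum_{l=1}^L\frac{l^2}{N_l}\longrightarrow b\in[0,\infty],$$
*then*
$$d_L(\Sigma,\tilde\Sigma)\longrightarrow 2\Phi\left(\frac12\sqrt{\frac{\Delta^T\Gamma^{-1}\Delta}{b}}\right)-1,$$
*where $\Phi$ is the standard normal cdf. In particular, $d_L\to1$ if $L\ll N^{1/3}$, and $d_L\to0$ if $L\gg N^{1/3}$.*

For example, take equal widths and compare two orthogonal inputs with two inputs of cosine $1/\pi$. Then $|\Delta|=1$, and the limit formula reads $2\Phi\big(\sqrt{3N/(8L^3)}\big)-1$. At $N=1000$ and $L=50$, this expression is about $0.04$.

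The theorem is consistent with the accuracy of mean field theory for $L\ll N$. That theory predicts the cosine distance up to a relative error $\sqrt{L/N}$. However, the part of its prediction that depends on the inputs has relative size $1/L$. The error overtakes this part at $L\asymp N^{1/3}$.

It is suggested in [6] that the larger fluctuations of narrow layers could be beneficial. Theorem 2 shows that they reduce the information about the inputs. Unlike $\sum_l1/N_l$, the new criterion also depends on the order of the layers: a narrow layer does most harm near the output.

## 3 Initialization with shared parameters

The scheme of [4, 6, 20] uses an even width $N$ and the weights
$$W^{(1)}=\begin{bmatrix}W_0^{(1)}\\-W_0^{(1)}\end{bmatrix},\qquad W^{(l)}=\begin{bmatrix}W_0^{(l)}&-W_0^{(l)}\\-W_0^{(l)}&W_0^{(l)}\end{bmatrix}\quad(l\ge2).$$
The blocks either have orthonormal columns or have independent $\mathcal N(0,2/N)$ entries. The latter is the Gaussian submatrix (GSM) initialization of [6]. We record an elementary fact for comparison.

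**Proposition 3.** *With orthonormal blocks and input dimension at most $N/2$, the normalized signals of any layer determine the input cosines exactly. With GSM and $L=o(N)$, they determine each input cosine up to an error of order $\sqrt{L/N}$ in probability.*

Both the He and the GSM initialization pass a given input through about $N/2$ active Gaussian neurons per layer, and neither has dynamical isometry. Nevertheless, for $N^{1/3}\ll L\ll N$, the signal directions of GSM retain the correlation of two inputs, while those of the He initialization retain none of it.

## 4 Sample complexity for different initialization schemes

Fix $\rho\in(0,1)$ and $\sigma>0$. An input with label $y_i\in\{\pm1\}$ has direction
$$\sqrt\rho\,\mu_{y_i}+\sqrt{1-\rho}\,u_i,$$
where $\mu_+,\mu_-$ and the individual noise vectors $u_i$ are orthonormal. Cosines thus equal $\rho$ within a class and $0$ between classes. The log norms are independent $\mathcal N(0,\sigma^2)$ variables.

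A learner receives the labels and the layer-$L$ signals of $n$ examples from each class. It knows the model and has unlimited computing power, but it does not see the inputs or the first $L$ weight matrices. For instance, it may train any network on top of layer $L$. We consider two tasks.

- **Classification.** Given the signal of one more input, whose label is uniformly random, predict that label.
- **Detection.** Decide whether the $2n$ input directions follow this model or are orthonormal, with both cases equally likely.

**Theorem 4.** *Fix $\varepsilon>0$ and let $2\le n,L\le N^{1/2-\varepsilon}$. Under the He initialization, as $N\to\infty$, the smallest classification error satisfies*
$$\frac12-C\sqrt{\frac{nN}{L^3}}-o(1)\;\le\;\mathrm{err}\;\le\;C\,\frac{L^3}{nN}+o(1),$$
*where $C=C(K,\rho,\varepsilon)$. The smallest detection error satisfies the same bounds with $n^2$ in place of $n$. Hence the number of examples needed for any fixed error in $(0,\frac12)$ is*
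$$\Theta\big(1+L^3/N\big)\ \text{ for classification},\qquad \Theta\big(1+\sqrt{L^3/N}\big)\ \text{ for detection}.$$
*The same statements hold if the learner sees normalized signals.*

At infinite width, one example per class solves both tasks at every depth. By Proposition 3, it also solves them under parameter sharing throughout the range of Theorem 4, with error tending to zero.

## 5 Discussion

We have identified the depth at which Gaussian ReLU ensembles stop distinguishing input correlations. The loss needs both the alignment caused by the ReLU and the noise caused by finite width. Together they impose a sample cost that is cubic in the depth and absent from mean field theory. Parameter sharing removes this cost.

Our results concern the signals that an initialized network passes on. They do not give lower bounds for algorithms that also read or train the first $L$ layers. The sample complexity beyond depth $\sqrt N$ remains open. We expect the exponent $1/3$ for other critical Gaussian initializations as well, but have not proved this.

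## Supplementary material

Sections A–E use the assumptions of Theorem 1. Constants $c,C>0$ may depend on $K,\lambda,\varepsilon$ and may change from line to line. We take $N$ large. For bounded $N$ the depth is bounded, and Theorem 1 follows directly from (14) at the first layer.

### A The mean field map

For a cosine $\rho=\cos\theta$, let $z(\rho)=(2-2\rho)^{-1/2}\ge\frac12$. This is the inverse distance between two unit vectors, and $d\rho=z^{-3}dz$. Define $F$ by $F(z(\rho))=z(\kappa(\rho))$.

We have $\kappa(\rho)-\rho=(\sin\theta-\theta\cos\theta)/\pi$, $\kappa'(\rho)=1-\theta/\pi$ and $\theta=z^{-1}+O(z^{-3})$. Therefore $F(z)>z$, and
$$F(z)=z+\frac1{3\pi}+O(z^{-1}),\qquad F'(z)=\Big(1-\frac\theta\pi\Big)\frac{F(z)^3}{z^3}=1+O(z^{-2}).\tag{5}$$

Put $t_l=F^l(z(0))$. Then $t_l\asymp l+1$ and $t_l\sim l/(3\pi)$. By (5), the products $(F^l)'$ converge to a positive limit, uniformly on compact subsets of $(\frac12,\infty)$. This proves the existence and the stated properties of $\Lambda$.

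The assumption $\Sigma\succeq\lambda I$ implies $|\Sigma_{ij}|\le1-\lambda$ for $i\ne j$. Let $\bar\Sigma^{(l)}=\kappa^l(\Sigma)$, applied entrywise, and let $\bar z^{(l)}_{ij}$ be its inverse distances. It follows that
$$\bar z^{(l)}_{ij}\asymp l+1,\qquad \bar z_{ij}^{(l)}=t_l+O(1),\qquad 3\pi\big(\bar z_{ij}^{(l)}-t_l\big)\to\Lambda(\Sigma_{ij}).\tag{6}$$

We also need a spectral bound, for which we use a Schur product argument as in [1]. Since $\kappa(0)=1/\pi$, $\kappa'(0)=1/2$ and $\kappa''(\rho)=1/(\pi\sqrt{1-\rho^2})$, every $\kappa^l$ has nonnegative Taylor coefficients. For $l\ge1$, its constant coefficient is at least $1/\pi$.

Applying $\kappa^l$ entrywise to $\Sigma-\lambda I\succeq0$ thus gives a matrix $\succeq\mathbf 1\mathbf 1^T/\pi$. This matrix differs from $\bar\Sigma^{(l)}$ only on the diagonal, by $1-\kappa^l(1-\lambda)\ge cl^{-2}$. Hence
$$\bar\Sigma^{(l)}\succeq\pi^{-1}\mathbf 1\mathbf 1^T+cl^{-2}I.\tag{7}$$

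### B One layer

In one step of (1), fix a pair $i\ne j$ with inverse distance $z<\infty$. Set
$$A=G_{ii},\quad B=G_{jj},\quad Q=F(z)^2(G_{ii}+G_{jj}-2G_{ij}),\quad V=F(z)(A-B),$$
and $Y=(A-1,B-1,Q-1,V)$.

The vector $Y$ is an average over the neurons of independent centered vectors. These have bounded moments of every order, because $F(z)\le Cz$, $\phi$ is $1$-Lipschitz, and $z(h_i-h_j)$ is standard normal for each row $h$ of $H$. Thus $\|Y\|_{L^p}\le C_pN^{-1/2}$.

For nonzero vectors $y,\tilde y$ whose directions have distance $r$, we have $|y-\tilde y|^2=(|y|-|\tilde y|)^2+|y||\tilde y|r^2$. On $\{|Y|\le\frac14\}$, the next inverse distance is therefore
$$z^+=F(z)\Psi(Y),\qquad \Psi(Y)=(AB)^{1/4}\Big(Q-\frac{V^2}{(\sqrt A+\sqrt B)^2}\Big)^{-1/2}.\tag{8}$$
Here $\Psi$ is a fixed smooth function with $\Psi(0)=1$ and $\nabla\Psi(0)=(\frac14,\frac14,-\frac12,0)$.

**Lemma 5.** *Write $H=ZX$, where $Z$ is a standard Gaussian matrix and the columns $x_i$ of $X$ are unit vectors. Let them move smoothly while $Z$ is held fixed, and put $s=|\dot x_i|+|\dot x_j|$. Then*
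$$\mathbb E\big[(\dot z^+)^2;\,|Y|<\tfrac14\big]\le F'(z)^2\dot z^2+\frac{Cz^4s^2}N,\qquad \mathbb E\dot A^2\le\frac{C|\dot x_i|^2}N.$$

*Proof.* We have $|\dot z|\le z^2s$. Also, $\dot h_i$ and $\dot h_j$ are Gaussian with standard deviation at most $s$. By the product rule, each neuron's contribution to $\dot Y$ has $L^p$ norm at most $C_pzs$.

These contributions are centered, since $\mathbb EY=0$ along the whole motion. Hence $\|\dot Y\|_{L^p}\le C_pzsN^{-1/2}$. The same reasoning bounds $\dot A$, whose summands are $4\phi(h_i)\dot h_i$.

Differentiating (8) gives $\dot z^+=F'(z)\dot z+S_1+S_2$, where
$$S_1=\nabla\Psi(0)\cdot\big(F'(z)\dot z\,Y+F(z)\dot Y\big),\qquad |S_2|\le Cz^2s|Y|^2+Cz|Y||\dot Y|.$$
The variable $S_1$ is centered, with $L^2$ norm at most $Cz^2sN^{-1/2}$. On $\{|Y|<\frac14\}$, the variable $S_2$ has $L^2$ norm at most $Cz^2s/N$. Expanding the square, and dropping the restriction $|Y|<\frac14$ in the term $(F'(z)\dot z+S_1)^2$, proves the claim. ∎

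### C Typical trajectories

An event has *overwhelming probability* if its complement has probability $O(N^{-p})$ for every $p$. As in random matrix theory, $X\prec b$ or $X=O_\prec(b)$ means that $|X|\le N^\delta b$ with overwhelming probability, for every fixed $\delta>0$. All such bounds are uniform in the indices and in $\Sigma$. Polynomially many of them therefore hold simultaneously.

We use two inequalities for symmetric $D\times D$ matrices [21].

- **Azuma.** For martingale differences with $\|X_k\|\le b_k$, the probability that $\|\sum X_k\|\ge u$ is at most $2D\exp(-u^2/(8\sum b_k^2))$.
- **Bernstein.** For independent centered $X_k$ with $\|X_k\|\le b$ and $\|\sum\mathbb EX_k^2\|\le v$, it is at most $2D\exp(-u^2/(2v+2bu/3))$.

We apply them after truncating each term at $N^\delta$ times its $\prec$ bound and recentering. Our terms have polynomially bounded moments, so the recentering is smaller than every power of $N$ with overwhelming probability.

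Let $P=I-\mathbf 1\mathbf 1^T/D$, $e^{(l)}_{ij}=z^{(l)}_{ij}-\bar z^{(l)}_{ij}$ and $R^{(l)}=\Sigma^{(l)}-\bar\Sigma^{(l)}$. Let $\tau$ be the first layer $l\ge1$ at which a signal vanishes, some $|e_{ij}^{(l)}|$ exceeds $\bar z_{ij}^{(l)}/2$, or $\|PR^{(l)}P\|$ exceeds $l^{-2}$.

At layer $k$, let $\tilde G=G-\kappa(\Sigma^{(k-1)})$. For all $i,j$, define
$$\xi^{(k)}_{ij}=\tfrac14(\tilde G_{ii}+\tilde G_{jj})-\tfrac12t_k^2(\tilde G_{ii}+\tilde G_{jj}-2\tilde G_{ij}),\qquad M^{(l)}=\sum_{k=1}^{\min\{l,\tau\}}t_k\xi^{(k)}.$$
Then $M^{(l)}$ is a centered matrix martingale.

**Lemma 6.** *For $1\le l\le L$ and $i\ne j$,*
$$e^{(l)}_{ij}\prec\sqrt{l^3/N},\qquad e^{(l)}_{ij}-M^{(l)}_{ij}\prec\sqrt{l/N}+l^2/N.\tag{9}$$
*With overwhelming probability, $\tau>L$ and $\Sigma^{(l)}\succeq cl^{-2}I$ for all $1\le l\le L$.*

*Proof.* We first work on $\{l\le\tau\}$, with all martingales stopped at $\tau$. For $k\le\tau$, every $z^{(k-1)}_{ij}$ is of order $k$.

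*Single entries.* Fix a pair. Write $F_k=F(z^{(k-1)})$, and let $\zeta_k=\nabla\Psi(0)\cdot Y$ at layer $k$. Since $Y\prec N^{-1/2}$, with overwhelming probability no signal vanishes. Equations (5) and (8) give
$$e^{(k)}=\big(1+O(k^{-2})\big)e^{(k-1)}+F_k\zeta_k+O_\prec(k/N).\tag{10}$$
Azuma's inequality gives $\sum_{k\le l}F_k\zeta_k\prec\sqrt{l^3/N}$. As $l\le N$ and $\sum k^{-2}<\infty$, the discrete Gronwall inequality proves the first bound in (9).

Summing (10) now yields
$$e^{(l)}=\sum_{k\le l}F_k\zeta_k+O_\prec\big(\sqrt{l/N}+l^2/N\big).$$
Moreover,
$$F_k\zeta_k-t_k\xi^{(k)}=\tfrac14(F_k-t_k)(A+B-2)-\tfrac12(F_k-t_k^3/F_k^2)(Q-1).$$
Both coefficients are determined by the previous layer, and both are $O(1+|e^{(k-1)}|)$ by (6). Another application of Azuma's inequality proves the second bound in (9). The same inequality gives $M^{(l)}_{ij}\prec\sqrt{l^3/N}$, also for $i=j$.

*The operator norm.* Conjugation by $P$ annihilates every matrix with entries $a_i+a_j$. Hence $P\xi^{(k)}P=t_k^2P\tilde GP$. Given the previous layer, this is a centered average of $N_k$ independent matrices $yy^T$, with $y=\sqrt2\,t_kP\phi(h)$. We have
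$$|y|^2\le2t_k^2\sum_i(h_i-h_1)^2\prec D.$$

The entries of $\kappa(\Sigma^{(k-1)})-\Sigma^{(k-1)}$ are $O(k^{-3})$. By (6), the off-diagonal entries of $\bar\Sigma^{(k-1)}$ equal $1-\frac12t_{k-1}^{-2}+O(k^{-3})$. Also $\|PR^{(k-1)}P\|\le Ck^{-2}$, since $k\le\tau$. Therefore
$$\|\mathbb E\,yy^T\|=t_k^2\,\|P\kappa(\Sigma^{(k-1)})P\|\le C(1+D/k).$$
Bernstein's inequality within each layer, followed by Azuma's inequality across layers, gives
$$\|P\xi^{(k)}P\|\prec\sqrt{\frac{D(1+D/k)}N},\qquad \|PM^{(l)}P\|\prec l\sqrt{\frac{D(D+l)}N}.$$

Since $\rho=1-\frac12z^{-2}$, Taylor expansion with (6) and (9) shows that
$$R^{(l)}_{ij}=t_l^{-3}M_{ij}^{(l)}+O_\prec\Big(l^{-3}\big(\sqrt{l/N}+l^2/N\big)\Big)\qquad(i\ne j),$$
while $R^{(l)}_{ii}=0$. We bound the off-diagonal error matrix by $D$ times its largest entry. This gives
$$l^2\|PR^{(l)}P\|\prec\sqrt{\frac{D(D+l)}N}+\sqrt{\frac lN}+\frac D{\sqrt N}+\frac{Dl}N\le CN^{-\varepsilon/2}.\tag{11}$$
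By (9) and (11), with overwhelming probability no stopping condition is met at any layer $l\le\min\{L,\tau\}$. Thus $\tau>L$, and the restriction $l\le\tau$ can be dropped.

*The smallest eigenvalue.* Write $a\in\mathbb R^D$ as $Pa+s\mathbf 1/D$, with $s=\sum_ia_i$. Then
$$|a^TR^{(l)}a|\le\|PR^{(l)}P\|\,|a|^2+\big(2\sqrt D\,|a||s|+s^2\big)\max_{ij}|R^{(l)}_{ij}|.$$
By (9), $\sqrt D\max|R_{ij}^{(l)}|\prec l^{-2}N^{-\varepsilon/2}$. With (11), the right side is $o(1)(l^{-2}|a|^2+s^2)$, uniformly in $a$. Comparison with (7) completes the proof. ∎

### D Covariances

Let $\Gamma_k$ be $N_k$ times the covariance matrix of $(\xi_{ij}^{(k)})_{i<j}$ given the previous layers. Set $\Gamma_k=0$ if $k>\tau$.

**Lemma 7.** *Entrywise, for $k\le L$ and every fixed $\delta>0$,*
$$\Gamma_k-\Gamma\prec\frac1k+\sqrt{\frac kN},\qquad \mathbb E\Gamma_k-\Gamma=O\Big(N^\delta\Big(\frac1k+\frac kN\Big)\Big).\tag{12}$$

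*Proof.* The entries of $\Gamma_k$ are bounded, so we may assume that $k$ is large and $k\le\tau$. The variable $\xi_{ij}^{(k)}$ is a centered average of copies of
$$\psi_{ij}=\tfrac12\big(\phi(h_i)^2+\phi(h_j)^2\big)-t_k^2\big(\phi(h_i)-\phi(h_j)\big)^2.$$
Write $h_a=\Sigma^{(k-1)}_{1a}h_1+g_a/t_k$. The vector $g$ is Gaussian, independent of $h_1$, and has bounded variances. Also $\Sigma^{(k-1)}_{1a}=1-O(k^{-2})\ge\frac12$.

Fix pairs $ij$ and $pq$, and let $U$ be the largest $|g_a|$ among their indices. If $|h_1|>2U/t_k$, all these $h_a$ have the sign of $h_1$. In that case,
$$\psi_{ij}=\mathbb 1_{\{h_1>0\}}\big(h_1^2-(g_i-g_j)^2\big)+O\big((h_1^2+U^2)/k\big).$$
Otherwise, both $\psi_{ij}$ and the main term are $O(U^2)$. Given $g$, this case has probability $O(U/k)$.

Up to $O(1/k)$, we may therefore compute the covariance from the main terms. Put $v_{ab}=t_k^2(2-2\Sigma_{ab}^{(k-1)})$, so that $\mathbb E(g_a-g_b)^2=v_{ab}+O(k^{-2})$. The Gaussian fourth moment formula gives
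$$(\Gamma_k)_{ij,pq}=1+\tfrac14(v_{iq}+v_{jp}-v_{ip}-v_{jq})^2+\tfrac14(1-v_{ij})(1-v_{pq})+O(1/k).\tag{13}$$
At $v_{ab}=\mathbb 1_{\{a\ne b\}}$, this polynomial equals $\Gamma_{ij,pq}$.

For $a\ne b$, equations (6) and (9) give
$$v_{ab}=1-2M_{ab}^{(k-1)}/t_k+O_\prec(1/k+k/N),\qquad M_{ab}^{(k-1)}/t_k\prec\sqrt{k/N}.$$
Inserting this in (13) proves the first claim. The second follows because the terms linear in $M^{(k-1)}$ have mean zero, and the exceptional events contribute less than every power of $N$. ∎

### E Proof of Theorem 1

Let $f$ be a measurable function of the state at layer $L$, with values in $[0,1]$. Let $f_l$ be its conditional expectation given the state at layer $l$. For $l<L$ and positive definite cosines, $f_l$ is the integral of a bounded function against a nondegenerate Gaussian density. It is therefore smooth in the coordinates $z=(z_{ij})_{i<j}$ and $\nu$. We bound $|\nabla_zf_0|$ at an arbitrary starting point with $\Sigma\succeq\lambda I$ and $\nu=0$.

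Let $\mathcal G_l$ be the set of cosine matrices with
$$c(l+1)\le z_{ij}\le C(l+1)\quad(i\ne j),\qquad \lambda_{\min}\ge c(l+1)^{-2}.$$
For suitable constants, $\mathcal G_0$ contains the starting point. By Lemma 6, $\Sigma^{(l)}\in\mathcal G_l$ with overwhelming probability. Along the chain, define
$$\gamma_l^2=\mathbb E\big[|\nabla_zf_l|^2;\,\Sigma^{(l)}\in\mathcal G_l\big],\qquad \beta_l^2=\mathbb E\big[|\nabla_\nu f_l|^2;\,\Sigma^{(l)}\in\mathcal G_l\big],\qquad w_l=\mathbb E(f_{l+1}-f_l)^2.$$
The $f_l$ form a martingale along the chain, so $\sum_{l<L}w_l\le1$.

**Step 1: Gradients are bounded by variances.** Suppose that $H$ has $m$ independent $\mathcal N(0,S)$ rows. Differentiating the Gaussian density and applying Cauchy–Schwarz gives, for every bounded $g$,
$$\Big|\frac d{dt}\mathbb E\,g(H)\Big|^2\le\frac m2\operatorname{tr}\big[(S^{-1}\dot S)^2\big]\operatorname{Var}g(H).\tag{14}$$

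We apply this with $S_{ij}=e^{\nu_i+\nu_j}\Sigma_{ij}$. If only $\Sigma$ moves, the trace is at most $\|\dot\Sigma\|_F^2/\lambda_{\min}(\Sigma)^2$, where $\dot\Sigma_{ij}=z_{ij}^{-3}\dot z_{ij}$. If only $\nu$ moves, the trace is at most
$$4\|\Sigma^{-1/2}\operatorname{diag}(\dot\nu)\Sigma^{1/2}\|_F^2\le4|\dot\nu|^2/\lambda_{\min}(\Sigma).$$
Consequently, for $l<L$,
$$\gamma_l^2\le\frac{CN}{(l+1)^2}\,w_l,\qquad \beta_l^2\le CN(l+1)^2w_l.\tag{15}$$

**Step 2: Gradients persist from layer to layer.** We claim that, for $l\le L-2$,
$$\gamma_l\le\Big(1+\frac C{(l+1)^2}+\frac{CD}N\Big)\gamma_{l+1}+\frac{C\beta_{l+1}}{(l+1)^2\sqrt N}+N^{-10}.\tag{16}$$

Fix a state $(\Sigma,\nu)$ with $\Sigma\in\mathcal G_l$ and a unit direction $\dot z$. Let $X_t=(\Sigma+t\dot\Sigma)^{1/2}$ and $H=ZX_t$. The columns $x_i$ of $X_t$ are unit vectors. The identity $X\dot X+\dot XX=\dot\Sigma$ gives
$$\sum_i|\dot x_i|^2\le\frac{\|\dot\Sigma\|_F^2}{4\lambda_{\min}(\Sigma)}\le\frac C{(l+1)^4}.$$

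Let $\mathcal E$ be the event that, at $t=0$, we have $\Sigma^+\in\mathcal G_{l+1}$ and $|Y|<\frac14$ for every pair. Each index belongs to fewer than $D$ pairs. Summing Lemma 5 over the pairs and using (5) thus gives
$$\mathbb E\big[|\dot z^+|^2;\mathcal E\big]\le1+\frac C{(l+1)^2}+\frac{CD}N,\qquad \mathbb E\big[|\dot\nu^+|^2;\mathcal E\big]\le\frac C{(l+1)^4N}.\tag{17}$$

We now differentiate $f_l=\mathbb E\,g(ZX_t)$, where $g(H)=f_{l+1}(\Sigma^+,\nu^+)$. To avoid singular states, we use the cutoff
$$\chi(H)=\min\big\{1,\ \phi\big(N^3\lambda_{\min}(G)-1\big)\big\}.$$
It equals $1$ in a neighborhood of every point of $\mathcal E$. By (14), the derivative of $\mathbb E(1-\chi)g$ is at most $N^C\,\mathbb P(\mathcal E^c)^{1/2}$ in absolute value.

On the support of $\chi$, we have $G_{ii}\ge N^{-3}$ and $\lambda_{\min}(\Sigma^+)\ge N^{-3}/\max_iG_{ii}$. The pointwise bounds of Step 1, applied to $f_{l+1}$, show that $\chi g$ is locally Lipschitz with gradient at most $N^C(1+\|H\|)^C$. We may therefore differentiate $\mathbb E\chi g$ under the expectation.

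The event $\mathcal E^c$ again contributes at most $N^C\,\mathbb P(\mathcal E^c)^{1/2}$. On $\mathcal E$, the chain rule applies almost surely. Hence
$$|\nabla_zf_l\cdot\dot z|\le\mathbb E\big[|\nabla_zf_{l+1}||\dot z^+|+|\nabla_\nu f_{l+1}||\dot\nu^+|;\,\mathcal E\big]+N^C\,\mathbb P(\mathcal E^c)^{1/2}.$$

Apply Cauchy–Schwarz and (17), and maximize over $\dot z$. Then take the $L^2$ norm over the state at layer $l$, restricted to $\mathcal G_l$. By Section B and Lemma 6, the average of $\mathbb P(\mathcal E^c)$ over these states is smaller than every power of $N$. This proves (16).

**Step 3: Conclusion.** Since $DL\le N$, the product of the factors in (16) is bounded. Moreover, (15) gives $\sum_{l<L}(l+1)^2\gamma_l^2\le CN$, so some $l<L$ satisfies $\gamma_l^2\le CN/L^3$. Iterating (16) up to that layer yields
$$|\nabla_zf_0|=\gamma_0\le C\sqrt{\frac N{L^3}}+\frac C{\sqrt N}\sum_{l=1}^{L-1}\frac{\beta_l}{l^2}.\tag{18}$$

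There are three ways to bound the last term.

- If $f$ depends only on the cosines, every $\beta_l$ vanishes.
- For general $f$, (15) bounds the term by $C\sum_l\sqrt{w_l}/l\le C$.
- Suppose that $\sigma>0$. The increments of $\nu$ in (1) do not depend on $\nu$. We may thus start from $\nu=0$ and replace $f$ by its convolution with $\mathcal N(0,\sigma^2I)$ in $\nu$. This function, and hence every $f_l$, is $1/\sigma$-Lipschitz in $\nu$. The term is then also at most $C/(\sigma\sqrt N)$.

The segment from $\Sigma$ to $\tilde\Sigma$ consists of cosine matrices $\succeq\lambda I$. Its length in the coordinates $z$ is at most $C\|\Sigma-\tilde\Sigma\|_F$. Integrating (18) along it and taking the supremum over $f$ proves (2) and (3). ∎

### F Proof of Theorem 2

First let $0<b<\infty$, so that $L\asymp N^{1/3}$.

**The limit distribution.** By (12), the conditional covariances of the increments of $3\pi(M^{(L)}_{ij})_{i<j}$ satisfy
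$$9\pi^2\sum_{k\le L}\frac{t_k^2}{N_k}\Gamma_k\longrightarrow b\,\Gamma\quad\text{in probability}.$$
The fourth moments of the increments sum to $O(L^5/N^2)\to0$. These two conditions imply convergence to $\mathcal N(0,b\Gamma)$, by the martingale central limit theorem [10, Cor. 3.1]. The remainder in (9) tends to zero. With (6), we obtain
$$3\pi\big(z^{(L)}_{ij}-t_L\big)_{i<j}\ \Longrightarrow\ \mathcal N\big((\Lambda(\Sigma_{ij}))_{i<j},\,b\Gamma\big).\tag{19}$$

Let $\delta(b)$ be the limit claimed in Theorem 2. It is the total variation distance between the Gaussian laws in (19) for $\Sigma$ and $\tilde\Sigma$. Total variation is lower semicontinuous under weak convergence, so $\liminf d_L\ge\delta(b)$.

**No test does better.** Fix $0<\eta<b$, and choose $m<L$ with $\sum_{l\le m}l^2/N_l\to b-\eta$. Fix $r>0$, and restart the chain at layer $m$ from any point of the box
$$\mathcal B=\{z:\ |z_{ij}-t_m|\le r\ \text{ for all }i<j\}.$$

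By (5), its mean field trajectory is $t_l+O(r)$. The estimate following (10) uses only that this trajectory is of order $l$, and does not use the operator norm condition in $\tau$. It shows that $z^{(l)}_{ij}=t_l(1+o(1))$ for $m\le l\le L$ with overwhelming probability, uniformly over starting points in $\mathcal B$.

Because $D$ is fixed, this gives
$$\Sigma^{(l)}=(1-u_l)\mathbf 1\mathbf 1^T+u_lI+o(u_l),\qquad u_l=\tfrac12t_l^{-2}.$$
In particular, $\mathcal B$ consists of valid cosine matrices for large $N$, and the restarted chain stays in $\mathcal G_l$ with overwhelming probability.

Steps 1 and 2 of Section E therefore apply from layer $m$. For every test $f$ of the cosines, they give
$$\sup_{\mathcal B}|\nabla_zf_m|\le C\Big(\sum_{m<l\le L}\frac{l^2}N\Big)^{-1/2}+o(1)\le\frac C{\sqrt\eta}.$$
On $\mathcal B$, the functions $f_m$ are thus uniformly bounded and uniformly Lipschitz. They extend to the whole space with the same bounds, and weak convergence is uniform over such a family.

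Apply (19) at layer $m$. Letting $r\to\infty$ removes the mass outside $\mathcal B$ and gives $\limsup d_L\le\delta(b-\eta)$. Now let $\eta\to0$.

**The endpoints.** If $b=\infty$, truncate the network where the sum first exceeds a fixed $b'$. If $b=0$, append layers of width $N$ until the sum first exceeds $b'$. In both cases the new sum tends to $b'$. Since $d_L$ is non-increasing in $L$, letting $b'\to\infty$ or $b'\to0$, respectively, completes the proof. ∎

### G Proofs of Proposition 3 and Theorem 4

**Proposition 3.** The signals have the form $x^{(l)}=(\phi(h^{(l)}),\phi(-h^{(l)}))$, with $h^{(l)}=W_0^{(l)}h^{(l-1)}$ and $h^{(0)}=x^{(0)}$. Subtracting the two halves of the normalized signal gives $h^{(l)}/|h^{(l)}|$. Orthonormal blocks preserve all cosines of these vectors.

For GSM, we may assume unit inputs. Each $\langle h_i^{(l)},h_j^{(l)}\rangle$, including $i=j$, is a martingale. Its next increment has conditional variance at most $(4/N)|h_i^{(l)}|^2|h_j^{(l)}|^2$. Since $\mathbb E|h_i^{(l)}|^4=(1+4/N)^l$, its variance at layer $L$ is at most $(1+4/N)^L-1=O(L/N)$. The claim follows from Chebyshev's inequality. ∎

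**Theorem 4, lower bounds.** Each task is a test between two cosine matrices $\succeq(1-\rho)I$. Their Frobenius distance is at most $2\sqrt n$ for classification and at most $2n$ for detection. For large $N$, we have $D(D+L)\le N^{1-\varepsilon}$.

The law of the layer-$L$ signals depends on the inputs only through the state at layer $L-1$. Every learner therefore errs with probability at least $(1-d_{L-1}^\sigma)/2$. The bounds follow from (3), because $n/(\sigma\sqrt N)\to0$.

**Theorem 4, upper bounds.** Let $a=(a_{ij})_{i<j}$ satisfy $\sum|a_{ij}|\le C$. Since $L\le N^{1/2-\varepsilon}$, equation (9) shows that, with overwhelming probability,
$$\langle a,z^{(L)}\rangle=\langle a,\bar z^{(L)}\rangle+\langle a,M^{(L)}\rangle+o(1).$$
By the orthogonality of martingale increments and (12) with $\delta=\varepsilon$,
$$\mathbb E\langle a,M^{(L)}\rangle^2\le C\frac{L^3}N\,a^T\Gamma a+CN^\varepsilon\Big(\frac{L^2}N+\frac{L^4}{N^2}\Big)=C\frac{L^3}N\,a^T\Gamma a+o(1).\tag{20}$$
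By Section A, the gap $g_L=F^L(z(\rho))-t_L$ is bounded below by a positive constant.

For classification, give the new input the index $0$. Take $a_{0i}=y_i/n$, with all other entries zero. Then $\langle a,\bar z^{(L)}\rangle=y_0g_L$, and (4) gives $a^T\Gamma a=3/(2n)$. By (20) and Chebyshev's inequality, the sign of $\langle a,z^{(L)}\rangle$ differs from $y_0$ with probability at most $CL^3/(nN)+o(1)$.

For detection, take $a_{ij}=n^{-2}\big(y_iy_j+\frac1{2n-1}\big)$. All row sums vanish, so (4) gives $a^T\Gamma a\le C/n^2$. The value $\langle a,\bar z^{(L)}\rangle$ is $0$ for orthonormal inputs and at least $g_L/2$ for the two-class model. Comparing $\langle a,z^{(L)}\rangle$ with $g_L/4$ thus errs with probability at most $CL^3/(n^2N)+o(1)$.

Both rules use only the normalized signals. The sample sizes they need for a fixed error are $O(1+L^3/N)$, which lies in the admissible range for $n$. ∎
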